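# A Short Proof of Region-Graph Correctness for Probabilistic Timed Automata with Sure and Threshold Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sproston recently showed that a probabilistic timed automaton satisfies a conjunction of sure and probabilistic-threshold objectives if and only if its finite region-graph Markov decision process does. We give a short, self-contained proof in the same setting, where strategies have arbitrary memory and randomize over finitely many delays and edges at each step. Both directions follow by solving one equation between strategies, and sure objectives are handled by König's lemma. The proof covers all Borel properties of location sequences. Using known finite-state algorithms, we recover two complexity results. Verifying multiple threshold sink-reachability objectives under almost-sure time divergence is EXPTIME-complete. Verifying one sure and one threshold parity objective, with or without sure time divergence, is in NEXPTIME ∩ coNEXPTIME.

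**Keywords:** Probabilistic model checking · Timed automata · Region graph · Multiple objectives

## 1 Introduction

Many systems have to meet deadlines while being subject to random events. Probabilistic timed automata (PTAs) [12] model such systems by letting the edges of a timed automaton [1] have random outcomes. A strategy decides how long to wait and which edge to take. The resulting Markov decision process (MDP) is uncountable, and is usually analyzed through a finite quotient, the region-graph MDP.

When one strategy has to meet several probability thresholds, it may need to randomize [8]. It may also be required to meet *sure* objectives, which must hold on every path [4,5]. Randomization makes the passage to the quotient less obvious.

**Example 1.** Take a PTA with one clock $x$ and an edge from $l_0$ to $l_1$ with guard $0<x<1$. Unguarded edges lead from $l_1$ to $l_2$ and to $l_3$, which have only self-loops. A strategy waits in $l_0$ for $1/3$ or $2/3$ time units, each with probability $1/2$. From $l_1$ it goes to $l_2$ in the first case and to $l_3$ in the second. The two delays lead to the same region, so no strategy of the region-graph MDP can copy this behavior path by path. Tossing the coin later, in $l_1$, nevertheless gives every sequence of locations the same probability as before.

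The main theorem of Sproston [15, Proposition 1] states that the region-graph MDP is correct for every conjunction of sure and threshold objectives over reachability and parity properties. His proof uses nine lemmas and compares strategies through isomorphisms of their induced Markov chains. In Example 1 there is no such isomorphism. He therefore first converts the strategy into a "delay-restricted" one, shows that this conversion preserves the objectives and that region paths then lift uniquely, and finally builds an isomorphism for each direction.

In this paper we compare only the probabilities of finite sequences of locations. By König's lemma, these already determine which sure objectives hold. A single equation between a strategy of the PTA and a strategy of the region-graph MDP guarantees that the probabilities agree, and it can be solved for either strategy given the other. No normal form, unique lifting or isomorphism is needed. The result, Theorem 1, contains Sproston's theorem in full.

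We then derive the consequences for complexity and time divergence. They differ from the statements in [15] in two places. We state the 2EXPTIME bound only for thresholds that are all strict or all non-strict, since this is what the underlying algorithm [4] covers. We also use a different construction for observing time divergence, for the reason shown in Example 3.

The ingredients are classical, and our contribution is the shorter route. Replacing a strategy by its conditional action probabilities goes back to Kuhn [11] and to Derman and Strauch [7]. Sproston uses this idea for his conversion [15, Lemma 5], and closely related calculations appear in [9, Lemmas 2.1 and 2.2] and [3, Section 4]. The general principle that probabilistic simulations preserve trace distributions is due to Segala [14]. Our Lemma 2 says that the region map is an MDP homomorphism [13], a form of the known bisimulation property of regions [6,12]. The proof of Theorem 1 invokes none of these results.

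## 2 Preliminaries

A *distribution* on a set $Q$ is a function $\mu:Q\to[0,1]\cap\mathbb Q$ with finite support and total mass $1$. These are the distributions available to strategies and PTAs in [15]. The proof of Theorem 1 is unchanged if real probabilities are allowed. The *image* of $\mu$ under a map $f$ gives each $y$ the probability $\sum_{q:f(q)=y}\mu(q)$.

**Markov Decision Processes.** An MDP has a set of states with an initial state $\bar s$. Each state $s$ has a label from a finite set $L$ and a non-empty set $A(s)$ of available actions. Each $a\in A(s)$ has a distribution $\Delta(s,a)$ on states. A *path* is a sequence $s_0a_0s_1a_1\cdots$ with $s_0=\bar s$, $a_i\in A(s_i)$ and $\Delta(s_i,a_i)(s_{i+1})>0$. A finite path $r$ ends in a state $\mathit{last}(r)$. The *trace* of a path is its sequence of labels.

A *strategy* $\sigma$ assigns to each finite path $r$ a distribution $\sigma(r)$ on $A(\mathit{last}(r))$. It gives finite paths the probabilities

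$$
\Pr\nolimits_*^\sigma(\bar s)=1,\qquad
\Pr\nolimits_*^\sigma(r\,a\,s)=\Pr\nolimits_*^\sigma(r)\cdot\sigma(r)(a)\cdot\Delta(\mathit{last}(r),a)(s).
\tag{1}
$$

A path is *generated* by $\sigma$ if all its finite prefixes have positive probability. The generated finite paths form a finitely branching tree. As usual, $\Pr_*^\sigma$ extends to a probability measure $\Pr^\sigma$ on the generated infinite paths [2].

For a non-empty finite word $u$ over $L$, let $\mathrm{Tr}^\sigma(u)$ be the sum of $\Pr_*^\sigma(r)$ over the finite paths $r$ with trace $u$. Strategies $\sigma$ and $\tau$, possibly of different MDPs with label set $L$, are *trace equivalent* if $\mathrm{Tr}^\sigma=\mathrm{Tr}^\tau$.

**Objectives.** An *event* is a Borel set $e\subseteq L^\omega$. One example is the reachability property $\Diamond T$, which requires a visit to $T\subseteq L$. Another is a parity condition: labels have priorities in $\{1,\dots,d\}$, and the largest priority occurring infinitely often must be even.

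A strategy $\sigma$ satisfies the *sure objective* $\mathsf S(e)$ if every infinite path that it generates has its trace in $e$. For ${\unrhd}\in\{>,\ge\}$ and $\lambda\in[0,1]$, it satisfies the *threshold objective* $\mathbb P_{\unrhd\lambda}(e)$ if $\Pr^\sigma(\text{the trace is in }e)\unrhd\lambda$. A *multi-objective formula* $\varphi$ is a finite conjunction of objectives. We write $\mathcal M\models\varphi$ if some strategy of the MDP $\mathcal M$ satisfies all the conjuncts.

The next lemma follows from König's lemma. Its proof is in the appendix.

**Lemma 1.** *Trace-equivalent strategies satisfy the same sure objectives and the same threshold objectives.*

## 3 Probabilistic Timed Automata

Let $\mathcal X$ be a finite set of clocks. A *valuation* is a map $v:\mathcal X\to\mathbb R_{\ge0}$. We write $v+\delta$ for the result of adding $\delta\ge0$ to every clock, and $v[X:=0]$ for the result of resetting the clocks in $X$. A *clock constraint* is a conjunction of comparisons $x\sim c$ with $x\in\mathcal X$, $c\in\mathbb N$ and ${\sim}\in\{<,\le,=,\ge,>\}$.

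A PTA $\mathcal P$ over $\mathcal X$ has a finite set $L$ of locations, an initial location $\bar l$, a clock constraint $\mathit{inv}(l)$ for each location (its *invariant*), and finitely many *probabilistic edges* $p=(l,g,\wp)$. Here $l$ is the source location, the *guard* $g$ is a clock constraint, and $\wp$ is a distribution on $2^{\mathcal X}\times L$.

The *semantic MDP* $\mathcal M[\mathcal P]$ is defined as follows.

- Its states are the pairs $(l,v)$ with $v\models\mathit{inv}(l)$. The label of $(l,v)$ is $l$, and the initial state is $(\bar l,\mathbf 0)$.
- A delay $\delta$ is *permitted* in $(l,v)$ if $v+\delta'\models\mathit{inv}(l)$ for all $0\le\delta'\le\delta$. Clock constraints are convex, so this is equivalent to $v+\delta\models\mathit{inv}(l)$.
- The set $A(l,v)$ consists of the pairs $(\delta,p)$ such that $\delta$ is permitted, $p=(l,g,\wp)$ is an edge, and $v+\delta\models g$.
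- The distribution $\Delta((l,v),(\delta,p))$ is the image of $\wp$ under $(X,l')\mapsto(l',(v+\delta)[X:=0])$.

As in [15], PTAs are assumed to be well formed, so that this defines an MDP: every state has an available action, and available actions lead only to states. We write $\mathcal P\models\varphi$ for $\mathcal M[\mathcal P]\models\varphi$.

## 4 Verifying Multi-objective Formulae of PTAs

We recall the region-graph MDP, state the main theorem, and prove it by means of matching strategies. Lemma 2 and Corollary 1 are proved in the appendix.

**Region-graph MDP.** Let $c_x$ be the largest constant compared with the clock $x$ in $\mathcal P$, or $1$ if there is none. Valuations $v$ and $v'$ are *clock equivalent*, written $v\approx v'$, if the same clocks $x$ exceed $c_x$ in both, and the remaining clocks agree on their integer parts, on which fractional parts are zero, and on the order of their fractional parts. We write $[v]$ for the class of $v$.

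We use three standard, non-probabilistic facts [1], [2, Chapter 9]. If $v\approx v'$, then:

- **(R1)** $v$ and $v'$ satisfy the same guards and invariants of $\mathcal P$;
- **(R2)** $v[X:=0]\approx v'[X:=0]$ for every $X\subseteq\mathcal X$;
- **(R3)** for every $\delta'\ge0$ there is $\delta\ge0$ with $v+\delta\approx v'+\delta'$.

By (R1) and (R2), the statement $\beta\models g$ and the class $\beta[X:=0]$ can be defined through any representative of a class $\beta$.

The *region-graph MDP* $\mathcal R[\mathcal P]$ has action sets $B$ and transition function $\Gamma$, defined as follows.

- Its states are the *regions* $[s]=(l,[v])$ of the states $s=(l,v)$ of $\mathcal M[\mathcal P]$. The label of $(l,[v])$ is $l$, and the initial region is $(\bar l,[\mathbf 0])$.
- The set $B(l,\alpha)$ consists of the pairs $(\beta,p)$ such that $p=(l,g,\wp)$ is an edge, $\beta\models g$, and $\beta=[v+\delta]$ for some $v\in\alpha$ and some $\delta$ permitted in $(l,v)$.
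- The distribution $\Gamma((l,\alpha),(\beta,p))$ is the image of $\wp$ under $(X,l')\mapsto(l',\beta[X:=0])$.

For an action $a=(\delta,p)$ available in $s=(l,v)$, put $[a]_s=([v+\delta],p)$.

**Lemma 2.** *Let $s$ be a state of $\mathcal M[\mathcal P]$.*

*(a) The map $a\mapsto[a]_s$ sends $A(s)$ onto $B([s])$.*

*(b) For each $a\in A(s)$, the image of $\Delta(s,a)$ under $s'\mapsto[s']$ is $\Gamma([s],[a]_s)$.*

Hence replacing each $s_i$ by $[s_i]$ and each $a_i$ by $[a_i]_{s_i}$ turns a path $r$ of $\mathcal M[\mathcal P]$ into a path $[r]$ of $\mathcal R[\mathcal P]$ with the same trace.

**Theorem 1.** *Let $\mathcal P$ be a PTA. Every strategy of $\mathcal M[\mathcal P]$ is trace equivalent to a strategy of $\mathcal R[\mathcal P]$, and conversely. Consequently, for every multi-objective formula $\varphi$ over the locations of $\mathcal P$,*

$$\mathcal P\models\varphi\iff\mathcal R[\mathcal P]\models\varphi .$$

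**Matching strategies.** Let $\sigma$ be a strategy of $\mathcal M[\mathcal P]$. For a finite path $\rho$ of $\mathcal R[\mathcal P]$ and an action $b\in B(\mathit{last}(\rho))$, put

$$
w(\rho)=\sum_{r:\,[r]=\rho}\Pr\nolimits_*^\sigma(r),\qquad
w(\rho\,b)=\sum_{r:\,[r]=\rho}\Pr\nolimits_*^\sigma(r)\sum_{a:\,[a]_{\mathit{last}(r)}=b}\sigma(r)(a).
\tag{2}
$$

These are the probabilities, under $\sigma$, that the region path begins with $\rho$ and with $\rho\,b$. The sums have finitely many non-zero terms, so they are rational. Moreover, $\sum_b w(\rho\,b)=w(\rho)$.

We say that $\sigma$ and a strategy $\tau$ of $\mathcal R[\mathcal P]$ *match* if

$$
w(\rho\,b)=w(\rho)\cdot\tau(\rho)(b)\qquad\text{for all }\rho\text{ and }b.
\tag{3}
$$

**Proof of Theorem 1.** The second assertion follows from the first by Lemma 1. We prove the first in three steps.

*Matching strategies are trace equivalent.* The paths with region path $\rho\,b\,t$ are the paths $r\,a\,s$ with $[r]=\rho$, $[a]_{\mathit{last}(r)}=b$ and $[s]=t$. For any such $r$ and $a$, Lemma 2(b) shows that the probabilities $\Delta(\mathit{last}(r),a)(s)$ with $[s]=t$ add up to $\Gamma(\mathit{last}(\rho),b)(t)$. Summing (1) over these paths and then applying (3) gives

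$$
w(\rho\,b\,t)=w(\rho\,b)\cdot\Gamma(\mathit{last}(\rho),b)(t)
=w(\rho)\cdot\tau(\rho)(b)\cdot\Gamma(\mathit{last}(\rho),b)(t).
$$

This is the recursion (1) for $\tau$, and $w$ equals $1$ on the initial region. Hence $w(\rho)=\Pr_*^\tau(\rho)$ for all $\rho$. Summing over the paths $\rho$ with trace $u$ gives $\mathrm{Tr}^\sigma(u)=\mathrm{Tr}^\tau(u)$.

*Every $\sigma$ has a match.* If $w(\rho)>0$, put $\tau(\rho)(b)=w(\rho\,b)/w(\rho)$. This is a distribution and satisfies (3). If $w(\rho)=0$, both sides of (3) vanish, so $\tau(\rho)$ may be arbitrary.

*Every $\tau$ has a match.* For each state $s$ and each $b\in B([s])$, use Lemma 2(a) to choose $a_{s,b}\in A(s)$ with $[a_{s,b}]_s=b$. After a path $r$, let $\sigma$ play $a_{\mathit{last}(r),b}$ with probability $\tau([r])(b)$. The inner sum in (2) then equals $\tau(\rho)(b)$, which gives (3). ∎

The last step uses a single delay for each class and edge, and its probabilities depend only on the region path. Applying the last two steps in turn thus also shows that the delay-restricted strategies and the region strategies of [15] suffice.

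Finite support cannot be dropped from Lemma 1.

**Example 2.** Take a PTA with trivial guards and invariants, and edges $l_0\to l_0$, $l_0\to l_1$ and $l_1\to l_1$. Suppose that a strategy could choose the first delay to be $1/n$ with probability $2^{-n}$, for every $n\ge1$. Let it loop $n$ times in $l_0$ and then leave. It reaches $l_1$ surely. A trace-equivalent strategy of the region-graph MDP gives every word $l_0^n$ positive probability, and so by König's lemma generates the trace $l_0^\omega$.

**Complexity of verifying multi-objective formulae on PTAs.** In complexity statements, thresholds are rational and all numbers are written in binary. Call a location a *sink* if no transition leads from it to another location. This includes the case considered in [15], where every state with that location is absorbing. We consider three classes of formulae.

- **(i)** Conjunctions of threshold objectives over properties $\Diamond T_i$, where each $T_i$ consists of sinks.
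- **(ii)** One sure parity objective together with one threshold reachability or parity objective.
- **(iii)** One sure parity objective together with a formula of class (i) whose thresholds are all strict or all non-strict.

The following is known for finite MDPs, where target states in (i) and (iii) are absorbing. Class (i) is decidable in polynomial time, with memoryless witnesses [8, Section 3]. Class (ii) is in NP ∩ coNP [5]. Class (iii) is in EXPTIME [4].

**Corollary 1.** *Deciding $\mathcal P\models\varphi$ is in EXPTIME for class (i), in NEXPTIME ∩ coNEXPTIME for class (ii), and in 2EXPTIME for class (iii). All three problems are EXPTIME-hard.*

In [15], the third bound is stated without the restriction on thresholds and is derived from [4]. Theorem 1 applies to mixed strict and non-strict thresholds, but [4] does not treat them, so we do not claim the third bound in that case.

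## 5 Time Divergence and Multi-objective Formulae

An infinite path of $\mathcal M[\mathcal P]$ is *divergent* if its delays have an infinite sum. We write $\mathcal P\models_{\rm a.s.}\varphi$ if $\varphi$ is satisfied by a strategy whose paths diverge with probability $1$. We write $\mathcal P\models_{\rm sure}\varphi$ if it is satisfied by a strategy that generates only divergent paths.

To observe divergence, we adapt the auxiliary-clock construction of Tripakis, Yovine and Bouajjani [16]. The PTA $\mathcal P'$ has a new clock $z$, locations $L\times\{0,1\}$ and initial location $(\bar l,0)$. The invariant of $(l,i)$ is $\mathit{inv}(l)$. Each edge $(l,g,\wp)$ has two copies leaving $(l,i)$.

- The first has guard $g\wedge z<1$ and replaces each outcome $(X,l')$ by $(X,(l',0))$.
- The second has guard $g\wedge z\ge1$ and replaces each outcome $(X,l')$ by $(X\cup\{z\},(l',1))$.

A visit to $L\times\{1\}$ is a *tick*, and $\Box\Diamond\mathsf{tick}$ is the event that there are infinitely many ticks. Formulae over $L$ are interpreted on $\mathcal P'$ by ignoring the added bit.

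**Proposition 1.** *For every PTA $\mathcal P$ and multi-objective formula $\varphi$,*

$$
\begin{aligned}
\mathcal P\models_{\rm a.s.}\varphi&\iff\mathcal R[\mathcal P']\models\varphi\wedge\mathbb P_{\ge1}(\Box\Diamond\mathsf{tick}),\\
\mathcal P\models_{\rm sure}\varphi&\iff\mathcal R[\mathcal P']\models\varphi\wedge\mathsf S(\Box\Diamond\mathsf{tick}).
\end{aligned}
$$

*Proof.* After any delay, exactly one of $z<1$ and $z\ge1$ holds. So each available action of $\mathcal P$ has exactly one available copy, and this copy determines the next bit and the next value of $z$. Erasing the bit and $z$ is therefore a bijection from the paths of $\mathcal P'$ to those of $\mathcal P$. It preserves delays and transition probabilities, and so identifies the strategies of the two PTAs.

Consecutive ticks are at least one time unit apart. If there are only finitely many ticks, then from some point on $z$ is never reset and stays below $1$. A path thus diverges exactly when it has infinitely many ticks. Now apply Theorem 1 to $\mathcal P'$. ∎

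It matters that ticks occur only on copies of the original edges.

**Example 3.** In [15, Section 5], a tick is a separate excursion from a location $l$ to a copy $\hat l$ of the same priority and back. Take a PTA with trivial guards and invariants and with edges $l_0\to l_1$ and $l_1\to l_1$. Give $l_0$ priority $2$ and $l_1$ priority $1$. The only trace is $l_0l_1^\omega$, which violates the parity condition. After the expansion of [15], there is a strategy whose only trace is $(l_0\hat l_0)^\omega$. This trace satisfies the parity condition and has infinitely many ticks. Thus [15, Proposition 2] can fail as stated when an invariant permits unbounded waiting. Proposition 1 takes its place.

The following bounds are derived in the appendix.

**Corollary 2.** *Deciding $\mathcal P\models_{\rm a.s.}\varphi$ is EXPTIME-complete for class (i). Deciding $\mathcal P\models_{\rm sure}\varphi$ is in NEXPTIME ∩ coNEXPTIME for class (ii) and in 2EXPTIME for class (iii), and is EXPTIME-hard for both.*

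## 6 Conclusion

For finitely supported strategies, the correctness of the region-graph MDP comes down to equation (3) and König's lemma. Clocks enter the proof only through Lemma 2. The argument therefore applies to any map between MDPs that has the two properties of that lemma and preserves labels and the initial state. We have not addressed the conjecture of [15] that randomizing over uncountably many delays gives no advantage. Example 2 shows that a proof of it would need a replacement for Lemma 1.

## 7 Appendix

### 7.1 Proof of Lemma 1

The function $\mathrm{Tr}^\sigma$ gives the probabilities of the cylinder sets of $L^\omega$, and these determine a Borel probability measure uniquely. This settles threshold objectives.

For sure objectives, it suffices to show that $\pi\in L^\omega$ is the trace of a path generated by $\sigma$ if and only if $\mathrm{Tr}^\sigma(u)>0$ for every non-empty prefix $u$ of $\pi$. The condition is clearly necessary. If it holds, the generated finite paths whose traces are prefixes of $\pi$ form an infinite, finitely branching tree. By König's lemma this tree has an infinite branch, which is a generated path with trace $\pi$. ∎

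### 7.2 Proof of Lemma 2

Let $s=(l,v)$, and write $p=(l,g,\wp)$ for the edge under consideration.

(a) If $a\in A(s)$, then $[a]_s\in B([s])$ by definition. Conversely, let $(\beta,p)\in B([s])$. Then $\beta=[v'+\delta']$ for some $v'\approx v$ with $v'+\delta'\models g\wedge\mathit{inv}(l)$. By (R3) there is $\delta$ with $v+\delta\in\beta$, and by (R1) we have $v+\delta\models g\wedge\mathit{inv}(l)$. So $(\delta,p)$ is available in $s$ and is mapped to $(\beta,p)$.

(b) For $a=(\delta,p)$, both distributions are the image of $\wp$ under the map sending $(X,l')$ to the region of $(l',(v+\delta)[X:=0])$. ∎

### 7.3 Proof of Corollary 1

The MDP $\mathcal R[\mathcal P]$ can be built in exponential time [1,12]. For (i) and (iii), make every region with a target location absorbing. Since targets are sinks, this does not affect traces. The upper bounds now follow from Theorem 1 and the three finite-state results.

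By [10], deciding whether some strategy reaches a set $T$ of locations with probability $1$ is EXPTIME-hard. This holds even for structurally non-Zeno PTAs, in which every path diverges. The strategies of [10] do not randomize, which makes no difference here: such strategies are optimal for reachability in $\mathcal R[\mathcal P]$, and the last step of the proof of Theorem 1 introduces no randomization.

Turn each location of $T$ into a sink by removing its invariant and replacing its edges by a self-loop that tests $x\ge1$ and resets $x$, for some clock $x$. The answer is unchanged, and every path still diverges. We obtain an instance of (i). Adding a sure parity objective with all priorities equal to $2$ gives instances of (ii) and (iii). ∎

### 7.4 Proof of Corollary 2

All paths diverge in the hard instances above, so the lower bounds carry over. For the upper bounds, we apply Proposition 1 and bring the resulting formula into a form accepted by the finite-state algorithms.

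*Merging the sure objectives in (ii) and (iii).* Cut each path of $\mathcal P'$ after every tick, and let the location also store the largest priority $m$ seen so far in the current segment. The new component is determined by the path, and the increase in size is polynomial. Give priority $m$ to tick locations and priority $1$ to all others. The new parity condition holds exactly when the old one holds and there are infinitely many ticks. Only one sure parity objective remains, so Corollary 1 settles class (ii).

*Making the targets absorbing in (i) and (iii).* We must decide $\mathcal N\models\theta\wedge\psi$, where $\mathcal N$ is a region-graph MDP of exponential size and $\theta$ is the conjunction of the reachability thresholds. The objective $\psi$ is $\mathbb P_{\ge1}(\Box\Diamond\mathsf{tick})$ in case (i), and the merged sure parity objective in case (iii).

Compute the set $W$ of regions from which $\psi$ can be satisfied. In case (i) this takes time polynomial in the size of $\mathcal N$ [2, Chapter 10]. In case (iii) it amounts to solving a parity game, which takes at most exponential time in that size. The event in $\psi$ does not depend on finite prefixes, so a strategy satisfying $\psi$ never leaves $W$.

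If the initial region is outside $W$, reject. Otherwise delete the regions outside $W$ and all actions that may lead to them. Then make the target regions absorbing, with priority $2$ in case (iii). Call the result $\mathcal N^\circ$. We claim that $\mathcal N\models\theta\wedge\psi$ is equivalent to $\mathcal N^\circ\models\theta$ in case (i), and to $\mathcal N^\circ\models\theta\wedge\psi$ in case (iii).

The first target visited determines which properties $\Diamond T_i$ hold. Hence a witness for $\mathcal N$, followed until it reaches a target, is a witness for $\mathcal N^\circ$. Conversely, follow a witness for $\mathcal N^\circ$ in $\mathcal N$, and switch as described below to a strategy satisfying $\psi$ from the current region. Such a strategy exists because that region is in $W$.

- In case (iii), switch on reaching a target. The reachability probabilities are unchanged, and every path satisfies the parity condition, whether or not the switch occurs.
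- In case (i), take the witness to be memoryless. Switch on entering a bottom strongly connected component of its finite Markov chain on $\mathcal N^\circ$. This happens with probability $1$, so $\psi$ holds. Each such component is either a single target region or contains no target, so no reachability probability decreases.

Applying [8] in case (i) and [4] in case (iii) to $\mathcal N^\circ$ gives the stated bounds. ∎
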